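\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Rem}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title[Smooth parameterization of differential inclusions]{Hamiltonian inequalities and smooth parameterization for differential inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which differential inclusions $\dot x\in F(x)$, with $F$ continuous and with nonempty compact convex values, can be written as control systems $\dot x=f(x,u)$ that are locally of class $C^{r,1}$ in $x$, uniformly in $u$. For each finite $r\ge1$, this is possible if and only if the Hamiltonian satisfies an explicit inequality at a bounded number of points. The map $f$ can then be chosen of class $C^{r,1}_{\rm loc}$ in both variables, with a cube as control set. When the dimension of $F(x)$ is constant, the $C^{1,1}$ criterion reduces to a simple strengthening of semiconvexity. When $F(x)$ has nonempty interior, it holds exactly if $F$ is, on every ball, a control-affine system with polynomial vector fields. In particular, this is the case under the Hamiltonian hypotheses of Cannarsa and Wolenski if the sets $F(x)$ have a uniform inner ball property. Examples show that neither constant dimension nor the inner ball property can be omitted from these statements.
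\end{abstract}
\maketitle

\section{Introduction}
Consider the differential inclusion
\begin{equation}\label{System}
\dot x(t)\in F(x(t))\qquad\text{a.e. } t\ge0,
\end{equation}
where $F:\R^n\rightrightarrows\R^n$ is continuous and has nonempty compact convex values, and let
\begin{equation}\label{Ham}
H(x,p)=\max_{v\in F(x)}\langle v,p\rangle
\end{equation}
be its Hamiltonian. A \emph{parameterization} of $F$ is a representation
\begin{equation}\label{Par}
F(x)=\{f(x,u)\ |\ u\in U\}\qquad\forall x\in\R^n,
\end{equation}
with $U$ a compact subset of a Euclidean space and $f$ continuous. It turns \eqref{System} into a control system. If $F$ is Lipschitz, one can always choose $f(\cdot,u)$ Lipschitz, uniformly in $u$ (see \cite{AF,O}). The regularity theory of optimal control needs one more derivative. The semiconcavity theorems for value functions in \cite{CF,CS0,CS}, and the exterior sphere estimates for the minimum time function in \cite{CK}, are proved for $f(\cdot,u)$ of class $C^{1,1}$, uniformly in $u$.

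Which multifunctions have such a parameterization? Cannarsa and Nguyen \cite{CN} point to this as an open problem, and it is recorded again in \cite{CMN}. Cannarsa and Wolenski \cite{CW} found a necessary condition, which applies at points where $F(x)$ lies in a hyperplane. They also showed how to avoid the question by assuming that $H(\cdot,p)$ is semiconvex and $\nabla_pH(\cdot,p)$ is Lipschitz. A separate regularity theory for \eqref{System} has been built on these two assumptions (see, e.g., \cite{CN,CMN,CFS}).

The purpose of this paper is to answer the question in terms of $H$. The answer is simplest when the dimension of $F(x)$ does not depend on $x$. In that case, $F$ has a $C^{1,1}$ parameterization, with bounds that are local in $x$, if and only if on every ball there is a constant $c$ such that
\begin{equation}\label{IntroStar}
H\Big(x,\sum_{i=1}^Np_i\Big)\le\sum_{i=1}^NH(x+h_i,p_i)+c\sum_{i=1}^N|p_i||h_i|^2
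\quad\text{whenever}\quad\sum_{i=1}^Np_i\otimes h_i=0,
\end{equation}
with $N=n^2+1$ (Theorem~\ref{ConstDim}). Semiconvexity of $H(\cdot,p)$ is the special case where the $p_i$ are nonnegative multiples of one vector.

If all the sets $F(x)$ have interior points, \eqref{IntroStar} gives much more than $C^{1,1}$ regularity. On every ball, \eqref{System} is then a system $\dot x=\sum u_ig_i(x)$, with finitely many \emph{polynomial} vector fields and a fixed compact convex control set. This applies under the two assumptions of \cite{CW} when the sets $F(x)$ have a uniform inner ball property (Corollary~\ref{InnerBall}). So the inclusions treated in the second part of \cite{CN} are polynomial control systems on bounded sets. Without the inner ball property, even a Hamiltonian of class $C^{2,\alpha}$ for all $\alpha<1$ may have no $C^{1,1}$ parameterization (Example~2).

When the dimension of $F(x)$ varies, \eqref{IntroStar} is no longer sufficient (Example~1). One has to link several configurations of the above kind, with different centers, into a network. We prove that, for every finite $r\ge1$, a $C^{r,1}$ parameterization exists if and only if the corresponding inequality holds for networks whose size is bounded in terms of $n$ and $r$. Moreover, $f$ can then be taken of class $C^{r,1}_{\rm loc}$ in $(x,u)$, and $U$ can be taken to be a cube whose dimension depends only on $n$ and $r$ (Theorem~\ref{General}). No nondegeneracy is assumed here. For $r=1$ we show that the size of the networks has to grow with $n$, but we do not find its optimal value. The class $C^\infty$ is characterized only in the case of constant dimension.

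The bound on the size of the networks comes from the finiteness principle of Fefferman, Israel and Luli \cite{FIL}, which concerns the existence of one smooth selection (see also \cite{JLO}). We convert its hypothesis into an inequality for $H$ by duality. We then assemble the resulting selections, which in general span an infinite dimensional space, into one smooth map with finitely many controls. The nested cubes used for this are in the spirit of Kaufman's construction \cite{Ka}. The results for constant dimension do not use \cite{FIL}. Their scalar prototype is Rockafellar's theorem that lower-$C^2$ functions are lower-$C^\infty$ \cite{R}. Condition \eqref{IntroStar} is reminiscent of polyconvexity \cite{B}, with $p\otimes x$ in place of the minors. Exact linear selections of convex-valued maps are studied in \cite{Ru}.

Section~\ref{notation} fixes the notation and quotes two extension theorems. Section~\ref{Hyp} introduces the conditions on $H$ and gives their dual forms. The main results are stated and proved in Section~\ref{main}.

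\section{Notation and preliminary results}\label{notation}
We allow $F:\R^n\rightrightarrows\R^m$ with $m\ne n$, which covers dynamics depending on time or on parameters. Balls are closed unless otherwise stated, and a \emph{unit ball} is any ball of radius one. We write $\mathrm{co}$ and $\aff$ for the convex and the affine hull. The dimension of a convex set is that of its affine hull. A convex set has the \emph{inner ball property} of radius $R>0$ if each of its boundary points belongs to a ball of radius $R$ contained in the set.

Throughout, $r\ge1$ is an integer, and $\mathcal P_r$ is the space of polynomial maps $\R^n\to\R^m$ of degree at most $r$. If $X$ is a ball or a whole Euclidean space, $C^{r,1}(X)$ is the space of $C^r$ maps on $X$ with Lipschitz derivatives of order $r$ and with finite norm
\[
\|g\|_{C^{r,1}(X)}=\max_{|\alpha|\le r+1}\|\partial^\alpha g\|_{L^\infty(X)}.
\]
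The letter $C$ denotes constants depending only on $n,m,r$. We recall that a function which is both locally semiconvex and locally semiconcave, with linear modulus, is of class $C^{1,1}_{\rm loc}$ (see \cite[Corollary 3.3.8]{CS}).

The first result we need is Whitney's extension theorem (see \cite[Chapter VI]{St}).

\begin{Proposition}\label{Whitney}
Let $S\subset\R^n$ be finite and let $P_x\in\mathcal P_r$, $x\in S$, satisfy
\[
|\partial^\alpha P_x(x)|\le M,\qquad|\partial^\alpha(P_x-P_y)(x)|\le M|x-y|^{r+1-|\alpha|}
\]
for all $x,y\in S$ and $|\alpha|\le r$. Then there is a map $g$ with $\|g\|_{C^{r,1}(\R^n)}\le CM$ and $g(x)=P_x(x)$ for all $x\in S$.
\end{Proposition}

The second is the finiteness principle for smooth selection, proved in \cite{FIL}.

\begin{Theorem}\label{FILthm}
There is an integer $k^\#$, depending only on $n,m,r$, with the following property. Let $E\subseteq\R^n$, and let $K(x)\subseteq\R^m$ be closed and convex for each $x\in E$. Suppose that, for every $S\subseteq E$ with at most $k^\#$ points, there is a map $g^S$ with $\|g^S\|_{C^{r,1}(\R^n)}\le M$ and $g^S(x)\in K(x)$ for all $x\in S$. Then there is a map $g$ with $\|g\|_{C^{r,1}(\R^n)}\le CM$ and $g(x)\in K(x)$ for all $x\in E$.
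\end{Theorem}

\section{Hypotheses and some consequences}\label{Hyp}
The following assumption is in force in the rest of the paper.

\medskip\noindent{\bf Hypothesis (F):} $F:\R^n\rightrightarrows\R^m$ has nonempty compact convex values and is continuous for the Hausdorff distance.

\begin{Definition}
We call \eqref{Par} a $C^{r,1}$ parameterization if $U$ is a compact subset of a Euclidean space, $f:\R^n\times U\to\R^m$ is continuous, and
\[
\sup_{u\in U}\|f(\cdot,u)\|_{C^{r,1}(B)}<\infty\qquad\text{for every ball }B\subset\R^n.
\]
It is a $C^\infty$ parameterization if this holds for all $r$.
\end{Definition}

\begin{Definition}
A network consists of points $x_0,\dots,x_N\in\R^n$, not necessarily distinct, and vectors $q_{ij}\in\R^m$, $0\le i,j\le N$. It is $r$-balanced if
\begin{equation}\label{Bal}
\sum_{j=0}^N(x_j-x_i)^\alpha q_{ij}=0\qquad\text{for all $i$ and all $\alpha$ with }1\le|\alpha|\le r.
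\end{equation}
\end{Definition}

One may think of $q_{ij}$ as a covector sent from $x_i$ to $x_j$. The net amount received at $x_i$ is
\[
p_i=\sum_{j=0}^N(q_{ji}-q_{ij}).
\]
We shall consider two conditions on the Hamiltonian \eqref{Ham}.

\medskip\noindent{\bf Hypothesis (H$_{r,N}$):} for every ball $B$ there is $c\ge0$ such that all $r$-balanced networks with $x_0,\dots,x_N\in B$ satisfy
\begin{equation}\label{Net}
H(x_0,-p_0)\le\sum_{i=1}^NH(x_i,p_i)+c\sum_{i,j=0}^N|q_{ij}||x_j-x_i|^{r+1}.
\end{equation}

\noindent{\bf Hypothesis (S$_N$):} for every ball $B$ there is $c\ge0$ such that \eqref{IntroStar} holds for all $x,x+h_1,\dots,x+h_N\in B$ and $p_1,\dots,p_N\in\R^m$.

\begin{Rem}\rm
Both conditions become stronger as $N$ increases. Condition (S$_N$) is (H$_{1,N}$) restricted to \emph{stars}, that is, to networks with $q_{ij}=0$ for $i\neq0$.

As an illustration, take $F(x)=[0,|x|]$ on $\R$, whose Hamiltonian is convex in $x$. For $x>0$, $h_1=-x$, $h_2=-2x$, $p_1=2$ and $p_2=-1$, inequality \eqref{IntroStar} reads $x\le6cx^2$. So (S$_2$) fails.
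\end{Rem}

The meaning of \eqref{Net} is given by the following lemma.

\begin{Lemma}\label{Dual}
Fix $x_0,\dots,x_N\in\R^n$, $c\ge0$, and a nonempty set $I\subseteq\{0,\dots,N\}$. The following are equivalent:
\begin{enumerate}
\item[(i)] \eqref{Net} holds for all $r$-balanced networks on these points such that $q_{ij}=0$ for $i\notin I$;
\item[(ii)] for every $v_0\in F(x_0)$ there are $v_j\in F(x_j)$, $1\le j\le N$, and $P_i\in\mathcal P_r$, $i\in I$, such that
\begin{equation}\label{Primal}
|v_j-P_i(x_j)|\le c|x_j-x_i|^{r+1}\qquad\forall i\in I,\ 0\le j\le N.
\end{equation}
\end{enumerate}
\end{Lemma}

\begin{proof}
In the space of arrays $(z_{ij})_{i\in I,\,0\le j\le N}$ of vectors of $\R^m$, consider the subspace
\[
V=\big\{(Q_i(x_j))_{i,j}\ \big|\ Q_i\in\mathcal P_r,\ Q_i(x_i)=0\big\}.
\]
The networks in (i) are exactly the arrays $q\in V^\perp$. For any such $q$ and any $v_0,\dots,v_N$,
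\begin{equation}\label{Parts}
\sum_{i}\langle p_i,v_i\rangle=\sum_{i,j}\langle q_{ij},v_j-v_i\rangle.
\end{equation}

Assume (ii), let $q\in V^\perp$, and choose $v_0\in F(x_0)$ with $\langle-p_0,v_0\rangle=H(x_0,-p_0)$. Taking $j=i$ in \eqref{Primal} gives $P_i(x_i)=v_i$, so $(P_i(x_j)-v_i)_{i,j}\in V$. Hence
\[
\sum_i\langle p_i,v_i\rangle=\sum_{i,j}\langle q_{ij},v_j-P_i(x_j)\rangle\ge-c\sum_{i,j}|q_{ij}||x_j-x_i|^{r+1}.
\]
Since $\langle p_i,v_i\rangle\le H(x_i,p_i)$ for $i\ge1$, we obtain \eqref{Net}.

Conversely, suppose (ii) fails for some $v_0$. Then $V$ does not meet the compact convex set
\[
W=\big\{(v_j-v_i+e_{ij})_{i,j}\ \big|\ v_j\in F(x_j)\text{ for }j\ge1,\ |e_{ij}|\le c|x_j-x_i|^{r+1}\big\}.
\]
By strict separation, there is $q\in V^\perp$ with $\max_{z\in W}\langle q,z\rangle<0$. In view of \eqref{Parts}, this means that
\[
\langle p_0,v_0\rangle+\sum_{i=1}^NH(x_i,p_i)+c\sum_{i,j}|q_{ij}||x_j-x_i|^{r+1}<0.
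\]
As $-\langle p_0,v_0\rangle\le H(x_0,-p_0)$, inequality \eqref{Net} fails.
\end{proof}

\begin{Corollary}\label{Nec}
Let $x_0,\dots,x_N$ lie in a ball $B$. Suppose that, for each $v_0\in F(x_0)$, there is a map $g$ with $\|g\|_{C^{r,1}(B)}\le M$, $g(x_0)=v_0$, and $g(x_j)\in F(x_j)$ for all $j$. Then all $r$-balanced networks on these points satisfy \eqref{Net} with $c=CM$. In particular, if $F$ has a $C^{r,1}$ parameterization, then {\rm(H$_{r,N}$)} holds for every $N$.
\end{Corollary}

\begin{proof}
In Lemma~\ref{Dual}, let $v_j=g(x_j)$ and let $P_i$ be the Taylor polynomial of $g$ at $x_i$.
\end{proof}

For stars, the number of points is controlled by Helly's theorem.

\begin{Proposition}\label{Affine}
The following are equivalent:
\begin{enumerate}
\item[(i)] {\rm(S$_{mn+1}$)} holds;
\item[(ii)] {\rm(S$_N$)} holds for every $N$;
\item[(iii)] for every ball $B$ there is $c\ge0$ such that, for all $x\in B$ and $v\in F(x)$, some affine map $\ell:\R^n\to\R^m$ satisfies
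\begin{equation}\label{Approx}
\ell(x)=v,\qquad\dist(\ell(y),F(y))\le c|y-x|^2\quad\forall y\in B.
\end{equation}
\end{enumerate}
For fixed $B$ and $c$, the maps $\ell$ in (iii) form a bounded subset of $\mathcal P_1$.
\end{Proposition}

\begin{proof}
We use Lemma~\ref{Dual} with $r=1$ and $I=\{0\}$. It shows that (iii) implies (ii), and (ii) clearly implies (i). Assume (i), fix $x\in B$ and $v\in F(x)$, and for $y\in B$ set
\[
W_y=\big\{A\in\R^{m\times n}\ \big|\ \dist(v+A(y-x),F(y))\le c|y-x|^2\big\}.
\]
These sets are closed and convex, and any $mn+1$ of them intersect by Lemma~\ref{Dual}. By Helly's theorem, any finitely many of them intersect. If $y_1-x,\dots,y_n-x$ are linearly independent, then $W_{y_1}\cap\dots\cap W_{y_n}$ is compact. So all the $W_y$ have a common point, which proves (iii). The last assertion holds because \eqref{Approx} bounds $|\ell|$ on $B$.
\end{proof}

We close this section by showing how to patch local parameterizations. Let $\Gamma=n^{-1/2}\mathbb Z^n$, and let $B_a$ be the unit ball centered at $a\in\Gamma$. Fix a smooth partition of unity of the form $\varphi_a=\varphi(\cdot-a)$, $a\in\Gamma$, with $\supp\varphi_a$ in the interior of $B_a$. Let $\kappa(a)\in\{1,\dots,(2n)^n\}$ label the class of $a$ modulo $2n\Gamma$.

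\begin{Lemma}\label{Patch}
Let $f_a:B_a\times U\to\R^m$ satisfy $f_a(x,U)=F(x)$ for all $x\in B_a$ and $a\in\Gamma$. Then the map
\[
f\big(x,u_1,\dots,u_{(2n)^n}\big)=\sum_{a\in\Gamma}\varphi_a(x)f_a(x,u_{\kappa(a)})
\]
satisfies $f(x,U^{(2n)^n})=F(x)$ for all $x\in\R^n$.
\end{Lemma}

\begin{proof}
The points $a$ with $\varphi_a(x)\ne0$ have different labels. So the range of $f(x,\cdot)$ is $\sum_a\varphi_a(x)F(x)$, which equals $F(x)$ by convexity.
\end{proof}

\section{Main results}\label{main}
\subsection{Part I} In this part, nothing is assumed beyond (F).

\begin{Theorem}\label{General}
For every integer $r\ge1$ there are integers $N$ and $k$, depending only on $n,m,r$, such that the following are equivalent for any $F$ satisfying {\rm(F)}:
\begin{enumerate}
\item[(a)] $F$ has a $C^{r,1}$ parameterization;
\item[(b)] $H$ satisfies {\rm(H$_{r,N}$)};
\item[(c)] there is a map $f:\R^n\times\R^k\to\R^m$, of class $C^{r,1}_{\rm loc}$ in all its variables, such that $F(x)=f(x,[-1,1]^k)$ for all $x\in\R^n$.
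\end{enumerate}
\end{Theorem}

\begin{Rem}\rm
The proof is quantitative. If all the sets $F(x)$ lie in $\{|v|\le M_0\}$, and the same constant $c$ works in \eqref{Net} for all unit balls, it gives $\|f\|_{C^{r,1}(\R^{n+k})}\le C(M_0+c)$.
\end{Rem}

When $F$ is semialgebraic, condition (b) is a first order sentence about the real field. So Tarski's theorem \cite{T} has the following consequence.

\begin{Corollary}
Fix $n,m,r$. There is an algorithm which, given a semialgebraic description with rational coefficients of the graph of a multifunction satisfying {\rm(F)}, decides whether it has a $C^{r,1}$ parameterization.
\end{Corollary}

The proof of Theorem~\ref{General} rests on two lemmas. The first provides a smooth selection through each point of the graph.

\begin{Lemma}\label{Selections}
There is $N$, depending only on $n,m,r$, with the following property. Let $B$ be a unit ball, and suppose $|v|\le M_0$ for all $v\in F(x)$, $x\in B$. Assume \eqref{Net} for all $r$-balanced networks with $N+1$ points in $B$. Then, for every $x_0\in B$ and $v_0\in F(x_0)$, there is a map $g$ such that
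\[
\|g\|_{C^{r,1}(\R^n)}\le C(M_0+c),\qquad g(x_0)=v_0,\qquad g(x)\in F(x)\quad\forall x\in B.
\]
\end{Lemma}

\begin{proof}
We may assume that $B$ is centered at $0$. Fix a finite set $Z\subset B$ on which no nonzero polynomial of degree at most $r$ vanishes identically. By equivalence of norms and scaling,
\begin{equation}\label{Markov}
|\partial^\alpha P(x)|\le Cs^{-|\alpha|}\max_{a+sZ}|P|\qquad\forall P\in\mathcal P_r,\ a\in\R^n,\ s>0,\ x\in a+sB.
\end{equation}
Set $N=k^\#+\big(1+(k^\#+1)^2\big)\,\mathrm{card}\,Z$. Define $K(x_0)=\{v_0\}$ and $K(x)=F(x)$ for $x\in B\setminus\{x_0\}$. We check the hypothesis of Theorem~\ref{FILthm} with $E=B$.

Take at most $k^\#$ points of $B$, and let $S$ consist of these points and $x_0$. For distinct $x,y\in S$, put
\[
s=\tfrac12|x-y|\le1,\qquad Z_{xy}=(1-s)x+sZ.
\]
The ball $(1-s)x+sB$ is contained in $B$ and contains both $x$ and $Z_{xy}$. The union $S'$ of $S$, $Z$ and all the $Z_{xy}$ has at most $N+1$ points. Apply Lemma~\ref{Dual} to $S'$, with $I$ the full set of indices. We obtain $v_z\in K(z)$ and $P_z\in\mathcal P_r$, $z\in S'$, such that
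\[
|v_z-P_x(z)|\le c|z-x|^{r+1}\qquad\forall x,z\in S'.
\]
If $z\in Z_{xy}$, then $|z-x|\le|x-y|$ and $|z-y|\le2|x-y|$. Therefore
\[
|P_x(z)-P_y(z)|\le|P_x(z)-v_z|+|v_z-P_y(z)|\le Cc|x-y|^{r+1},
\]
and \eqref{Markov} yields $|\partial^\alpha(P_x-P_y)(x)|\le Cc|x-y|^{r+1-|\alpha|}$. Similarly, $|P_x|\le M_0+2^{r+1}c$ on $Z$, so that $|\partial^\alpha P_x(x)|\le C(M_0+c)$.

By Proposition~\ref{Whitney}, there is a map $g^S$ of norm at most $C(M_0+c)$ with $g^S(x)=P_x(x)=v_x\in K(x)$ for all $x\in S$. The conclusion follows from Theorem~\ref{FILthm}.
\end{proof}

The second lemma replaces a bounded family of selections with a single smooth map. The idea is that, on a ball of radius $\delta$, a selection matters only up to an error of order $\delta^{r+1}$. With this accuracy, only boundedly many new choices appear each time the radius is divided by four.

\begin{Lemma}\label{Cube}
There is $k_0$, depending only on $n,m,r$, with the following property. Let $B$ be a unit ball, and let $\mathcal G$ be a family of maps with $\|g\|_{C^{r,1}(\R^n)}\le M$ such that $F(x)=\{g(x)\ |\ g\in\mathcal G\}$ for all $x\in B$. Then there is a map $f$ such that
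\[
\|f\|_{C^{r,1}(\R^{n+k_0})}\le CM,\qquad f(x,[-1,1]^{k_0})=F(x)\quad\forall x\in B.
\]
\end{Lemma}

\begin{proof}
We may assume $M=1$. Set $\delta_j=4^{-j}$.

\smallskip\noindent\emph{Step 1: a tree of cells.} We construct successively finer finite partitions of $B\times\mathcal G$ into nonempty sets, called cells. Each cell $w$ of generation $j$ carries a point $y_w\in B$ and a map $g_w\in\mathcal G$ such that, for all $(y,g)\in w$,
\begin{equation}\label{Cell}
|y-y_w|\le2\delta_j,\qquad|\partial^\alpha(g-g_w)(y_w)|\le2\delta_j^{r+1-|\alpha|}\quad(|\alpha|\le r).
\end{equation}
Since $\|g-g_w\|_{C^{r,1}(\R^n)}\le2$, Taylor's formula then gives
\begin{equation}\label{Cell2}
|\partial^\alpha(g-g_w)(x)|\le C\delta_j^{r+1-|\alpha|}\qquad\text{for }|x-y_w|\le5\delta_j,\ |\alpha|\le r+1,
\end{equation}
almost everywhere if $|\alpha|=r+1$.

Generation $0$ consists of the single cell $o=B\times\mathcal G$, with any $y_o$ and $g_o$. Let $w$ be a cell of generation $j$. First divide it into at most $C$ parts, in each of which the points $y$ are at mutual distance at most $2\delta_{j+1}$. In each part, fix one such point $y^*$. By \eqref{Cell2}, the vectors
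\[
\Big(\delta_{j+1}^{|\alpha|-r-1}\,\partial^\alpha(g-g_w)(y^*)\Big)_{|\alpha|\le r}
\]
have length at most $C$. So the part can be divided into at most $C$ sets, on each of which these vectors are at mutual distance at most $2$. These sets are the children of $w$. For a child $w'$, let $y_{w'}=y^*$, and let $g_{w'}$ be the second component of any element of $w'$. Then \eqref{Cell} holds for $w'$. Note also that $|y_{w'}-y_w|\le2\delta_j$, and that \eqref{Cell2} holds for $g=g_{w'}$. Choose $k_0$, depending only on $n,m,r$, so that every cell has at most $2^{k_0}$ children.

\smallskip\noindent\emph{Step 2: cut-off functions.} Set $u_o=0\in\R^{k_0}$. To the children $w'$ of a cell $w$ of generation $j$, assign distinct points
\[
u_{w'}\in u_w+\tfrac12\delta_j\{-1,1\}^{k_0}.
\]
Fix smooth functions $\chi$ and $\psi$ with values in $[0,1]$, compactly supported in $\{|x|<5\}$ and $(-2,2)^{k_0}$, and equal to one on $\{|x|\le4\}$ and $[-1,1]^{k_0}$, respectively. For $w$ of generation $j$, let
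\[
\theta_w(x,u)=\chi\Big(\frac{x-y_w}{\delta_j}\Big)\,\psi\Big(\frac{u-u_w}{\delta_j}\Big).
\]
If $w'$ is a child of $w$ and $(x,u)\in\supp\theta_{w'}$, then $|x-y_w|<4\delta_j$, and $u$ lies in the open cube with center $u_{w'}$ and side $\delta_j$. These cubes are pairwise disjoint and contained in $u_w+\delta_j(-1,1)^{k_0}$. Hence $\theta_w=1$ in a neighborhood of $\supp\theta_{w'}$. By induction, the functions $\theta_w$ of any one generation have disjoint supports.

\smallskip\noindent\emph{Step 3: the map $f$.} Denote by $w^-$ the parent of $w$, and define
\[
f_J(x,u)=g_o(x)+\sum_w\theta_w(x,u)\big(g_w(x)-g_{w^-}(x)\big),
\]
where the sum is over the cells of generations $1,\dots,J$. Fix $(x,u)$. The cells in the sum for which $(x,u)\in\supp\theta_w$ form a chain of successive descendants of $o$. If this chain is empty, then $f_J=g_o$ near $(x,u)$. Otherwise, let $w$ be its last element. The sum telescopes, and
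\[
f_J=g_{w^-}+\theta_w\,(g_w-g_{w^-})\qquad\text{near }(x,u).
\]
By convexity, $f_J(x,u)\in F(x)$ whenever $x\in B$. By \eqref{Cell2} and Leibniz's rule, $\|f_J\|_{C^{r,1}(\R^{n+k_0})}\le C$. Moreover, $|f_{J+1}-f_J|\le C\delta_J^{r+1}$. So $f_J$ converges uniformly to a map $f$ with $\|f\|_{C^{r,1}(\R^{n+k_0})}\le C$ and $f(x,u)\in F(x)$ for all $x\in B$ and all $u$.

It remains to show that every value is attained. Let $(y,g)\in B\times\mathcal G$, and let $w_j$ be the cell of generation $j$ containing it. The points $u_{w_j}$ converge to some $u$, and $u-u_{w_j}\in\frac23\delta_j[-1,1]^{k_0}$ for all $j$. Thus $u\in[-1,1]^{k_0}$ and $\theta_{w_j}(y,u)=1$ for all $j$. It follows that $f_J(y,u)=g_{w_J}(y)$, which tends to $g(y)$ by \eqref{Cell2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{General}]
Take $N$ from Lemma~\ref{Selections} and $k=(2n)^nk_0$. Clearly (c) implies (a), and (a) implies (b) by Corollary~\ref{Nec}. Assume (b). On each ball $B_a$, the maps given by Lemma~\ref{Selections} form a family to which Lemma~\ref{Cube} applies. Patching the resulting maps $f_a$ by Lemma~\ref{Patch}, we obtain (c).
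\end{proof}

We end this part by showing that, for $r=1$, networks cannot be replaced by stars in Theorem~\ref{General}, and that $N$ cannot be chosen independently of the dimension.

\medskip\noindent{\bf Example 1.} \emph{For every $n\ge3$ there is a Lipschitz multifunction $F:\R^n\rightrightarrows\R^n$ which satisfies {\rm(F)}, {\rm(H$_{1,n-1}$)}, and {\rm(S$_N$)} for all $N$, but has no $C^{1,1}$ parameterization.}

\smallskip
Let $d=n-1$ and $B=\{z\in\R^d\ |\ |z|\le1\}$. Let $a_0,\dots,a_d\in\R^d$ be unit vectors forming a regular simplex, so that $\sum a_i=0$ and $\langle a_i,a_j\rangle=-1/d$ for $i\ne j$. Fix a smooth function $\zeta:\R^d\to[0,1]$, supported in the interior of $B$ and equal to one on $\frac12B$. For $0<\rho\le1/8$, put $\varepsilon=\rho^2$, and let $D_j$ be the open ball with center $\varepsilon a_j$ and radius $\varepsilon/2$. These $d+1$ balls are disjoint and contained in $\frac\rho2B$.

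Let $\mathcal L$ be the set of all maps $g:B\to\R^d$ such that
\begin{equation}\label{Constraints}
\|g\|_{C^{1,1}(B)}\le\Lambda,\qquad\langle a_i,g(\varepsilon a_i)\rangle=0\quad(0\le i\le d),
\end{equation}
and let $L(z)=\{g(z)\ |\ g\in\mathcal L\}$. This is a compact convex set containing $0$. The maps
\[
\beta_j(z)=z+d\,\varepsilon\,\zeta(z/\rho)\,a_j
\]
are bounded in $C^{1,1}(B)$ independently of $\rho$. Moreover, $\langle a_i,\beta_j(\varepsilon a_i)\rangle$ equals $0$ for $i\ne j$ and $(d+1)\varepsilon$ for $i=j$. We claim that, for a suitable $\Lambda$ depending only on $n$,
\begin{equation}\label{Hidden}
\beta_j(z)\in L(z)\qquad\forall z\in B\setminus D_j.
\end{equation}
Two edges of the simplex at $a_j$ form an angle of $\pi/3$. So, for some $l\ne j$, the lines spanned by $\xi=z-\varepsilon a_j$ and $\eta=\varepsilon(a_l-a_j)$ form an angle of at least $\pi/6$. The distance from $\varepsilon a_j$ to the line through $z$ and $\varepsilon a_l$ is then at least $\frac{|\xi||\eta|}{2(|\xi|+|\eta|)}\ge\varepsilon/8$. Thus there is an affine function $\phi$ with $|\nabla\phi|\le8$, $\phi(z)=\phi(\varepsilon a_l)=0$ and $\phi(\varepsilon a_j)=\varepsilon$. The map $\beta_j-d\,\phi\,(a_j-a_l)$ satisfies \eqref{Constraints} for $\Lambda$ large, and agrees with $\beta_j$ at $z$. This proves \eqref{Hidden}.

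Now set
\[
\gamma(z)=(z,|z|^2-4\rho^2),\qquad\gamma_j(z)=(\beta_j(z),|z|^2-4\rho^2),\qquad E(z)=L(z)\times[-1,0],
\]
and define
\[
G_\rho(z)=\begin{cases}E(z)&\text{if }|z|\le2\rho,\\ \mathrm{co}\big(E(z)\cup\{\gamma(z)\}\big)&\text{if }2\rho\le|z|\le1.\end{cases}
\]
Since $\gamma_j=\gamma$ for $|z|\ge\rho$, \eqref{Hidden} shows that the two formulas agree when $|z|=2\rho$, and that $\gamma_j(z)\in G_\rho(z)$ for $z\notin D_j$. So $G_\rho$ is bounded and Lipschitz, uniformly in $\rho$, and $0\in G_\rho(z)$ for all $z$. It has two further properties.

\smallskip
(1) \emph{For all $z_0\in B$, $v\in G_\rho(z_0)$ and $j$, there is a map $g$ with $\|g\|_{C^{1,1}(B)}\le C$ and $g(z_0)=v$, such that $g(z)\in G_\rho(z)$ for $z\notin D_j$ and $\dist(g(z),G_\rho(z))\le C|z-z_0|^2$ for $z\in D_j$.}

If $|z_0|\le2\rho$, take a selection of $E$ of the form $(g_1,t)$, with $g_1\in\mathcal L$ and $t$ constant. Otherwise, take a convex combination of such a selection and $\gamma_j$. In the latter case, for $z\in D_j$,
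\[
\dist(\gamma_j(z),E(z))\le|\beta_j(z)|\le C\rho^2\le C|z-z_0|^2.
\]

\smallskip
(2) \emph{Let $|z_0|=3\rho$, and let $g$ be a $C^{1,1}$ selection of $G_\rho$ on $\frac12B$ with $g(z_0)=\gamma(z_0)$. Then the Lipschitz constant $M$ of $Dg$ is at least $1/(4\rho)$.}

Indeed, the last coordinate of $\gamma(z_0)$ is positive. So $\gamma(z)$ maximizes $\langle p,\cdot\rangle$ over $G_\rho(z)$ for all $z$ near $z_0$ and $p$ near $(0,\dots,0,1)$. For all these $p$, the function $\langle p,g-\gamma\rangle$ has a local maximum at $z_0$. Hence $Dg(z_0)=D\gamma(z_0)$. Writing $g_1$ for the first $d$ components of $g$, we get $|Dg_1-\mathrm{Id}|\le4M\rho$ on $\varepsilon B$. Since $g_1(\varepsilon a_i)\in L(\varepsilon a_i)$ and $\sum a_i=0$,
\[
0=\sum_{i=0}^d\langle a_i,g_1(\varepsilon a_i)-g_1(0)\rangle\ge(d+1)\,\varepsilon\,(1-4M\rho).
\]

\smallskip
Finally, choose disjoint balls $z_\nu+R_\nu B\subset B$, $\nu\ge1$, and numbers $\rho_\nu\in(0,1/8]$ tending to zero. For $(z,t)\in\R^d\times\R$, define
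\[
F(z,t)=R_\nu^2\,\zeta(z')\,G_{\rho_\nu}(z')\qquad\text{if }z=z_\nu+R_\nu z',\ z'\in B,
\]
and $F(z,t)=\{0\}$ otherwise. Then $F$ is Lipschitz, and all its values contain $0$. Each map $g$ in (1) yields the map $R_\nu^2\zeta(z')g(z')$, extended by zero, whose norm in $C^{1,1}(\R^n)$ is at most $C$. The first order Taylor polynomials of these maps satisfy \eqref{Approx}; at points where $F=\{0\}$ we use the zero map. So (S$_N$) holds for all $N$. Any $d$ points avoid one of the $d+1$ sets $(z_\nu+R_\nu D_j)\times\R$. So (H$_{1,d}$) holds by Corollary~\ref{Nec}. On the other hand, our rescaling preserves second derivatives, and (2) rules out a $C^{1,1}$ parameterization.

\subsection{Part II} We now assume that the dimension of $F(x)$ is constant. We denote by $\pi_x:\R^m\to\R^m$ the orthogonal projection onto $\aff F(x)$. It is an affine map, and it is the identity when $F(x)$ has nonempty interior.

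\begin{Theorem}\label{ConstDim}
Assume {\rm(F)}, and suppose that $\dim F(x)$ does not depend on $x$. The following are equivalent:
\begin{enumerate}
\item[(a)] $F$ has a $C^{1,1}$ parameterization;
\item[(b)] $H$ satisfies {\rm(S$_{mn+1}$)};
\item[(c)] the map $x\mapsto\pi_x$ is of class $C^{1,1}_{\rm loc}$, and for every ball $B$ there are an integer $l$ and a compact convex set $U\subset\mathcal P_l$ such that
\begin{equation}\label{Rep}
F(x)=\{\pi_x(P(x))\ |\ P\in U\}\qquad\forall x\in B.
\end{equation}
\end{enumerate}
Moreover, $F$ has a $C^{r,1}$ (respectively, $C^\infty$) parameterization if and only if (b) holds and $x\mapsto\pi_x$ is of class $C^{r,1}_{\rm loc}$ (respectively, $C^\infty$).
\end{Theorem}

Formula \eqref{Rep} describes a control-affine system, whose controls are the coordinates of $P$ in a basis of $\mathcal P_l$. In the full dimensional case we obtain the following.

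\begin{Corollary}\label{Poly}
Assume {\rm(F)}, and suppose that every $F(x)$ has nonempty interior. Then {\rm(S$_{mn+1}$)}, the existence of a $C^{1,1}$ parameterization, and the existence of a $C^\infty$ parameterization are equivalent. They hold if and only if, for every ball $B$, there are polynomial maps $g_1,\dots,g_k$ and a compact convex set $U\subset\R^k$, with $k$ depending on $F$ and $B$, such that
\begin{equation}\label{PolyRep}
F(x)=\Big\{\sum_{i=1}^ku_ig_i(x)\ \Big|\ u\in U\Big\}\qquad\forall x\in B.
\end{equation}
\end{Corollary}

We first study the affine hulls.

\begin{Lemma}\label{Hull}
Assume {\rm(F)} and $\dim F(x)=d$ for all $x$. For every ball $B$ there are $\rho>0$ and a continuous selection $s$ of $F$ on $B$ such that
\begin{equation}\label{RelBall}
\{v\in\aff F(x)\ |\ |v-s(x)|\le\rho\}\subseteq F(x)\qquad\forall x\in B.
\end{equation}
If {\rm(S$_{mn+1}$)} holds, then $x\mapsto\pi_x$ is of class $C^{1,1}_{\rm loc}$.
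\end{Lemma}

\begin{proof}
For affinely independent $v_0,\dots,v_d\in\R^m$, let $\Pi(v_0,\dots,v_d)$ be the orthogonal projection onto their affine hull. The map $\Pi$ is smooth on the open set of such tuples.

Given $\bar x$, choose affinely independent points $v_0,\dots,v_d\in F(\bar x)$, and let $v_i(x)$ be the point of $F(x)$ nearest to $v_i$. These points depend continuously on $x$. For $x$ near $\bar x$ they are affinely independent, so they span $\aff F(x)$. Hence $x\mapsto\pi_x$ is continuous, and the barycenter of the $v_i(x)$ satisfies \eqref{RelBall} near $\bar x$ for some $\rho>0$. For fixed $\rho$, property \eqref{RelBall} is preserved by convex combinations of selections. A finite partition of unity on $B$ gives $s$ and $\rho$.

Now assume (S$_{mn+1}$) and let $x\in B$. Put $v_0=s(x)$ and $v_i=s(x)+\rho e_i$, where $e_1,\dots,e_d$ are orthonormal and parallel to $\aff F(x)$. As $x$ varies, the tuples $(v_0,\dots,v_d)$ stay in a compact subset of the domain of $\Pi$. Let $\ell_i$ be an affine map satisfying \eqref{Approx} with $v=v_i$. For $y\in B$, choose $w_i\in F(y)$ with $|w_i-\ell_i(y)|\le c|y-x|^2$. The maps $\ell_i$ are uniformly bounded in $\mathcal P_1$. So, if $|y-x|$ is less than a constant independent of $x$, the $w_i$ span $\aff F(y)$, and
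\begin{align*}
\pi_y=\Pi(w_0,\dots,w_d)&=\Pi(\ell_0(y),\dots,\ell_d(y))+O(|y-x|^2)\\
&=\pi_x+T_x(y-x)+O(|y-x|^2).
\end{align*}
Here $T_x$ is linear and the error terms are uniform in $x$. Therefore $\pi_{x+h}+\pi_{x-h}-2\pi_x=O(|h|^2)$, uniformly for $x\pm h\in B$. The coefficients of $\pi_x$ are thus locally semiconvex and semiconcave in the interior of $B$. Since $B$ is arbitrary, they are of class $C^{1,1}_{\rm loc}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ConstDim}]
By Corollary~\ref{Nec}, (a) implies (b).

Assume (b). The regularity of $\pi_x$ is given by Lemma~\ref{Hull}. Let $B$ be a ball with diameter $D$. Take $c$ from Proposition~\ref{Affine}, and $s$ and $\rho$ from Lemma~\ref{Hull}. By Weierstrass's theorem, there is a polynomial map $b$ with $|b-s|\le\rho/2$ on $B$. Fix a positive integer $\mu\ge2cD^2/\rho$. Given $x\in B$ and $v\in F(x)$, let $\ell$ satisfy \eqref{Approx}, and set
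\[
\omega(y)=\Big(1-\frac{|y-x|^2}{D^2}\Big)^{\mu},\qquad P_{x,v}=\omega\,\ell+(1-\omega)\,b.
\]
Then $\pi_x(P_{x,v}(x))=v$. We claim that
\begin{equation}\label{Inside}
\pi_y(P_{x,v}(y))\in F(y)\qquad\forall y\in B.
\end{equation}
Let $y\in B\setminus\{x\}$, and write $\omega=\omega(y)\in[0,1)$. Since $\pi_y$ is nonexpansive and fixes the points of $F(y)$, we have $\pi_y(\ell(y))=w+e$, where $w\in F(y)$, $e$ is parallel to $\aff F(y)$, and $|e|\le c|y-x|^2$. Hence
\[
\pi_y(P_{x,v}(y))=\omega w+(1-\omega)\,w',\qquad w'=\pi_y(b(y))+\frac{\omega}{1-\omega}\,e\in\aff F(y).
\]
The inequality $(1-t)^\mu(1+\mu t)\le1$, valid for $t\in[0,1]$, gives
\[
\frac{\omega}{1-\omega}\,|e|\le\frac{D^2}{\mu|y-x|^2}\,c|y-x|^2\le\frac\rho2.
\]
Also, $|\pi_y(b(y))-s(y)|\le\rho/2$. So $w'\in F(y)$ by \eqref{RelBall}, and \eqref{Inside} follows by convexity.

The polynomials $P_{x,v}$ have bounded degree and, by Proposition~\ref{Affine}, bounded coefficients. Let $U$ be their closed convex hull. It is compact, and it satisfies \eqref{Rep} because $P\mapsto\pi_y(P(y))$ is affine and $F(y)$ is closed and convex. This proves (c).

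Next, assume (c). For $a\in\Gamma$, let $U_a$ be a set as in \eqref{Rep} for the ball $B_a$. Composing a Peano curve with the nearest point projection onto $U_a$, we find a continuous surjection $u\mapsto P_{a,u}$ from $[0,1]$ onto $U_a$. Apply Lemma~\ref{Patch} to $f_a(x,u)=\pi_x(P_{a,u}(x))$. The result is a parameterization of $F$, which is of class $C^{r,1}$ for every $r$ such that $x\mapsto\pi_x$ is of class $C^{r,1}_{\rm loc}$. This proves (a), and also the sufficiency in the last assertion.

Finally, let $f$ be a $C^{r,1}$ parameterization. Then (a) holds, hence so does (b). Given $\bar x$, choose $u_0,\dots,u_d$, with $d=\dim F(\bar x)$, so that the points $f(\bar x,u_i)$ are affinely independent. Near $\bar x$ we have $\pi_x=\Pi(f(x,u_0),\dots,f(x,u_d))$, which is of class $C^{r,1}$.
\end{proof}

We now compare (S$_N$) with the hypotheses of \cite{CW}, in the form used in \cite{CN}:
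\begin{enumerate}
\item[(H1)] for some $c_0\ge0$ and all $p$, the function $H(\cdot,p)+c_0|p||\cdot|^2$ is convex;
\item[(H2)] for some $K_1\ge0$ and all $p\ne0$, the gradient $\nabla_pH(\cdot,p)$ exists and is Lipschitz with constant $K_1$.
\end{enumerate}

\begin{Corollary}\label{InnerBall}
Assume {\rm(F)}, {\rm(H1)} and {\rm(H2)}, and suppose that all the sets $F(x)$ have the inner ball property of the same radius $R>0$. Then $F$ has a $C^\infty$ parameterization, and on every ball it has the polynomial control-affine form \eqref{PolyRep}.
\end{Corollary}

\begin{proof}
By Proposition~\ref{Affine} and Corollary~\ref{Poly}, it is enough to prove \eqref{Approx}. That property is preserved by convex combinations, so we may assume $v\in\partial F(x)$. By (H2), the vector $F_p(y):=\nabla_pH(y,p)$ is the unique maximizer of $\langle p,\cdot\rangle$ over $F(y)$. Hence $v=F_p(x)$ for some unit vector $p$.

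The function $H(\cdot,p)=\langle p,F_p(\cdot)\rangle$ is Lipschitz with constant $K_1$. By (H1), there is $\xi$ with $|\xi|\le K_1$ such that
\[
H(y,p)\ge H(x,p)+\langle\xi,y-x\rangle-c_0|y-x|^2\qquad\forall y\in\R^n.
\]
Set $\ell(y)=v+\langle\xi,y-x\rangle p$ and $z=\ell(y)-F_p(y)$. Then $\langle p,z\rangle\le c_0|y-x|^2$ and $|z|\le2K_1|y-x|$. Since $p$ is an outer normal to $F(y)$ at $F_p(y)$, the inner ball at that point has center $F_p(y)-Rp$. Furthermore,
\[
|z+Rp|-R\le\frac{|z+Rp|^2-R^2}{2R}=\langle p,z\rangle+\frac{|z|^2}{2R}\le\Big(c_0+\frac{2K_1^2}{R}\Big)|y-x|^2.
\]
So \eqref{Approx} holds with $c=c_0+2K_1^2/R$.
\end{proof}

If $H$ is of class $C^{2,1}_{\rm loc}$ for $p\ne0$, then the maps $t\nabla_pH(\cdot,p)+(1-t)\nabla_pH(\cdot,p')$, with $|p|=|p'|=1$ and $t\in[0,1]$, form a $C^{1,1}$ parameterization. Our last example shows that no lower H\"older regularity of $H$ is sufficient. It also shows that, in Corollary~\ref{InnerBall}, the inner ball property cannot be weakened to the existence of interior points.

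\medskip\noindent{\bf Example 2.} \emph{There is a Lipschitz multifunction $F:\R^2\rightrightarrows\R^2$ satisfying {\rm(F)}, {\rm(H1)} and {\rm(H2)}, whose values have nonempty interior and whose Hamiltonian is of class $C^{2,\alpha}_{\rm loc}$ on $\R^2\times(\R^2\setminus\{0\})$ for every $\alpha<1$, which has no $C^{1,1}$ parameterization.}

\smallskip
Let $\sigma\ge0$ be a nonzero smooth function on the unit circle, supported within an angle $\pi/4$ of $(0,-1)$. The function
\[
H_0(p)=\int_{|e|=1}\max\{\langle p,e\rangle,0\}\,\sigma(e)\,de
\]
is the support function of a convex set with nonempty interior. It is smooth for $p\ne0$, being a convolution on the circle, and it vanishes for $|p_1|\le p_2$.

Let $G_0$ be the convolution of $|t|$ with a smooth even probability density that is positive exactly on $\{1<|t|<3\}$. Then $G_0$ equals a constant $\tau>0$ on $[-1,1]$, $G_0''>0$ for $1<|t|<3$, and $G_0(t)=|t|$ for $|t|\ge3$. Take $\psi\in C_c^\infty((-3,3))$ with $\psi(t)=t$ for $|t|\le2$. Fix $\eta>0$ so small that
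\[
G(s,t)=G_0(t)+\eta\,\psi(t)\sin s
\]
is convex in $t$ for all $s$. For $0<\delta\le1/4$, define
\[
h_\delta(s,p)=\delta|p_2|\,G\Big(\frac s\delta,\frac{p_1}{\delta|p_2|}\Big)\quad(p_2\ne0),\qquad h_\delta(s,(p_1,0))=|p_1|.
\]
We have $h_\delta(s,p)=|p_1|$ whenever $|p_1|\ge3\delta|p_2|$. So $h_\delta$ is smooth for $p\ne0$. As a function of $p$, it is positively homogeneous, continuous, and locally convex away from the origin, hence convex. For $1/2\le|p|\le2$, it is bounded uniformly in $\delta$, and its derivatives of order $l\ge1$ are $O(\delta^{1-l})$.

Let $\chi\in C_c^\infty((3/4,3/2))$ be nonnegative and equal to one near $1$. Put $\delta_j=4^{-j}$, and let $F(x)$ be the convex set with support function
\[
H(x,p)=H_0(p)+\sum_{j\ge1}j\,\delta_j^2\,\chi(2^jx_1)\,h_{\delta_j}(x_1-2^{-j},p).
\]
Since $F(x)$ contains a translate of the set defined by $H_0$, it has nonempty interior. The terms of the series have disjoint supports. On $\R^2\times\{1/2\le|p|\le2\}$, the $j$-th term has $C^2$ norm $O(j\delta_j)$ and $C^3$ norm $O(j)$. So its $C^{2,\alpha}$ norm is $O(j\delta_j^{1-\alpha})$, and the series converges in $C^{2,\alpha}$ for each $\alpha<1$. By homogeneity, $F$ is Lipschitz and satisfies (H1) and (H2).

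Let $j$ be large, and write $\delta=\delta_j$ and $\bar x=(2^{-j},0)$. For $x$ near $\bar x$ and $|p_1|<\delta p_2$,
\[
H(x,p)=\langle w(x),p\rangle,\qquad\text{where}\quad w(x)=j\delta^2\Big(\eta\sin\frac{x_1-2^{-j}}{\delta},\ \tau\delta\Big).
\]
In particular, $w(\bar x)=\nabla_pH(\bar x,(0,1))\in F(\bar x)$. Suppose $F$ has a $C^{1,1}$ parameterization, and choose $g=f(\cdot,u)$ with $g(\bar x)=w(\bar x)$. The function $\langle g-w,p\rangle$ has a local maximum at $\bar x$ for an open set of vectors $p$. Hence
\[
\partial_{x_1}g(\bar x)=\partial_{x_1}w(\bar x)=(j\eta\delta,0).
\]
Now take $y=\bar x+(2\delta/\eta,0)$ and $p=(1,1)$. For $j$ large we have $\chi(2^jy_1)=1$, so Taylor's formula gives
\[
j\delta^2=H(y,p)\ge\langle g(y),p\rangle\ge j\tau\delta^3+2j\delta^2-M\delta^2,
\]
with $M$ independent of $j$. This is impossible for $j>M$.

\end{document}
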